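\documentclass[prl,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm,bbold,braket}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ein}{\operatorname{Ein}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}
\title{Typical Entanglement in Arbitrary Symmetry Sectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Page's formula gives the mean entanglement entropy of a random pure state. It extends to states invariant under an on-site symmetry, whose entanglement spectrum splits into Laguerre ensembles. Anomalous, non-invertible and spatial symmetries, and local constraints, need not produce such a splitting. We treat a uniformly random state in an arbitrary subspace of a finite-dimensional bipartite system, allowing real subspaces so as to cover time reversal. If the subspace has dimension $d$ and one subsystem has dimension $d_a$, a deterministic variational formula gives the mean entropy with error at most $12(d_a/d)^{2/5}$. As $d/d_a\to\infty$, the Page correction averaged over the two subsystems is then at least $1/2$. For equivalent halves this proves a conjecture of Morampudi, Chandran and Laumann. For a complex subspace of any dimension, a gradient flow places the mean entropy in a window of width less than $0.271$ nats, and both ends are attained. We deduce a sharp no-hiding inequality for Haar random inputs. We also show that a random measurement attains, on average, the entanglement of assistance of any finite-dimensional state to within one ebit, which is optimal.
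\end{abstract}
\maketitle

\emph{Introduction.---}
A random pure state of a bipartite system is almost maximally entangled. For subsystem dimensions $1\ll d_a\le d_b$, Page's formula puts the mean entropy at $\ln d_a-d_a/(2d_b)$, which for equal halves is $1/2$ below the maximum \cite{Page,Sen}. This value is the standard reference for black hole evaporation and for the eigenstates of chaotic many-body systems \cite{Review}.

Physical states are usually confined to a symmetry sector. Yagi, Mochizuki and Gong considered states invariant under an on-site finite group, with or without time reversal and symmetry fractionalization. They showed that the reduced state is a direct sum of Laguerre orthogonal, unitary and symplectic blocks, and asked what changes for continuous, higher-form and non-invertible symmetries \cite{YMG}. Direct-sum decompositions also underlie the known Page curves for conserved charges, non-Abelian groups and anyon chains \cite{BD,BDK,BDM,YHH}. A symmetry that does not factorize across the cut need not provide such a decomposition, and the same is true of a local constraint. For constraints that couple a fixed number of boundary labels, Morampudi, Chandran and Laumann summed the planar diagrams and found the correction $0.5136$ for the Rydberg chain. They conjectured that no constraint on two equal halves brings the correction below $1/2$ \cite{MCL}.

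In this Letter we allow the sector to be any subspace of a finite-dimensional system. When its dimension is large compared with that of one subsystem, we determine the mean entropy and the density of the entanglement spectrum (Theorem~\ref{thm:page}). In the same regime we prove the conjecture of Ref.~\cite{MCL} for equivalent halves, together with a version for unequal subsystems (Theorem~\ref{thm:half}). With no condition on dimensions, we determine the mean entropy up to a universal constant, with bounds that are optimal for complex sectors (Theorem~\ref{thm:window}). Our main tool replaces representation theory. We shrink the random state to zero by local filters and compare it with a deterministic quantity along the way.

\emph{General setup.---}
Let $\mathcal H_a$ and $\mathcal H_b$ have finite dimensions $d_a$ and $d_b$, in either order. A \emph{sector} $V\subset\mathcal H_a\otimes\mathcal H_b$ is either a complex subspace of complex dimension $d\ge1$ ($\beta=2$) or a real-linear subspace of real dimension $d\ge1$ ($\beta=1$). A joint eigenspace of any family of operators, invertible or not, is a complex sector. The states fixed by any group containing anti-unitary operators form a real sector.

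Draw $\ket\Psi$ uniformly from the unit sphere of $V$ and let $\Psi_a=\Tr_b\ket\Psi\bra\Psi$. With $S(\sigma)=-\Tr\sigma\ln\sigma$, put
\begin{equation}
\bar S=\E\,S(\Psi_a),\qquad \rho=\E\ket\Psi\bra\Psi .
\end{equation}
For a complex sector with projector $P$ we have $\rho=P/d$. Imposing a time reversal that preserves this sector and squares to one leaves $\rho$ unchanged. We write $\rho_a,\rho_b$ for the marginals of $\rho$ and define the \emph{Page correction} by
\begin{equation}
\Delta=\tfrac12\left[S(\rho_a)+S(\rho_b)\right]-\bar S .
\end{equation}
We call the two halves equivalent if $S(\rho_a)=S(\rho_b)$, as for a mirror-symmetric cut. Then $\Delta$ is the correction studied in Ref.~\cite{MCL}. Finally, if $\lambda_j$ are the nonzero eigenvalues of $\Psi_a$, the distribution of entanglement energies is $\nu=\E\sum_j\lambda_j\delta_{-\ln\lambda_j}$. It is a probability measure with mean $\bar S$.

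\emph{Universal Page formula.---}
For $\rho\ge0$ of any trace, define
\begin{equation}
\begin{split}
F(\rho)=\min_{M_a,M_b>0}\Big\{&\sum_{v=a,b}\Tr(M_v-\id-\ln M_v)\\
&+\Tr[\rho\,(M_a\otimes M_b)]\Big\}.
\end{split}
\label{F}
\end{equation}
The minimizer is the unique positive solution of
\begin{equation}
\begin{split}
M_a^{-1}&=\id+\Tr_b[\rho\,(\id\otimes M_b)],\\
M_b^{-1}&=\id+\Tr_a[\rho\,(M_a\otimes\id)].
\end{split}
\label{Dyson}
\end{equation}
This is the matrix Dyson equation of free probability \cite{HT,HRS}. For a density matrix $\rho$ we set
\begin{equation}
\mathcal P(\rho)=\int_0^\infty\left[F(t\rho)-\ln(1+t)\right]\frac{dt}{t^2}.
\label{P}
\end{equation}
Write $S_\alpha(\sigma)=(1-\alpha)^{-1}\ln\Tr\sigma^\alpha$ for the R\'enyi entropy. All proofs are in the Supplemental Materials.

\begin{theorem}\label{thm:page}
For every real or complex sector and every $0<\alpha<1$,
\begin{equation}
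|\bar S-\mathcal P(\rho)|\le\frac{3}{\alpha(1-\alpha)}
\left(\frac{e^{S_\alpha(\rho_a)}}{d}\right)^{\frac{2(1-\alpha)}{3-\alpha}} .
\label{main}
\end{equation}
In particular, $|\bar S-\mathcal P(\rho)|\le12\,(d_a/d)^{2/5}$.

There is a unique probability measure $\nu_\rho$ on $\mathbb R$ with
\begin{equation}
F(t\rho)=\int e^{x}\ln(1+te^{-x})\,d\nu_\rho(x),\qquad t>0 .
\label{nurho}
\end{equation}
For fixed $\alpha$, the Wasserstein distance $W_1(\nu,\nu_\rho)$ tends to zero along every sequence of sectors with $e^{S_\alpha(\rho_a)}/d\to0$.
\end{theorem}

For $N$ qubits, the theorem covers every sector with $d\ge2^{(1/2+c)N}$ and every bipartition, with error at most $12\cdot2^{-2cN/5}$. It does not matter which symmetry or constraint defines the sector. Some condition on $d$ is necessary, since an example below has $d=d_a\to\infty$ and an error that does not vanish.

Log-determinant formulas of this type are known for matrices with independent entries and a variance profile \cite{HLN}, and a related variational formula holds for free operators \cite{MS}. General Gaussian matrices were compared with their free models by Bandeira, Boedihardjo and van Handel \cite{BBvH}. In our setting their resolvent estimate involves the largest eigenvalue of the marginals, which can exceed the typical $\lambda_j$ by an exponentially large factor. Our estimate does not involve this eigenvalue, and it needs no stability assumption on Eq.~(\ref{Dyson}). We show that the mean log-determinant and $F$ obey the same first-order equation under local filtering, up to a small error, and we integrate their difference along a contracting filter.

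\emph{Minimal Page correction.---}
Since $F$ is a minimum, trial matrices bound the entropy from above.

\begin{theorem}\label{thm:half}
Every density matrix $\rho$ satisfies
\begin{equation}
\mathcal P(\rho)\le\tfrac12\left[S(\rho_a)+S(\rho_b)\right]-\tfrac12,
\label{half}
\end{equation}
with equality if and only if $(\rho_a\otimes\id-\id\otimes\rho_b)\rho=0$. Hence every real or complex sector has
\begin{equation}
\Delta\ge\tfrac12-12\,(d_a/d)^{2/5}.
\end{equation}
\end{theorem}

The conjecture of Ref.~\cite{MCL} concerns a limit in which $d$ is of order $d_a^2$, so for equivalent halves it follows from Theorem~\ref{thm:half}. For inequivalent subsystems the average over $a$ and $b$ is needed, as Page's formula for $d_a<d_b$ already shows. Equality in Eq.~(\ref{half}) means that the sector only pairs equal eigenvalues of $\rho_a$ and $\rho_b$.

\emph{Sectors of any dimension.---}
A small sector need not follow free probability. To treat it, we evolve $\rho(0)=\rho$ by
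\begin{equation}
\frac{d\rho(t)}{dt}=-\frac14\big\{\rho_a(t)\otimes\id+\id\otimes\rho_b(t),\,\rho(t)\big\}.
\label{flow}
\end{equation}
On a purification, this is the gradient flow of $\Tr\rho_a^2+\Tr\rho_b^2$, up to a rescaling of time. It is an unnormalized variant of the continuous operator scaling of Kwok, Lau, Lee and Ramachandran \cite{KLLR}. Define
\begin{equation}
\Sigma(\rho)=\int_0^\infty\left[\Tr\rho(t)-\frac1{1+t}\right]\frac{dt}{t}.
\label{Sigma}
\end{equation}
The entanglement of assistance $E_A(\rho)$ is the largest mean entanglement entropy of a pure-state ensemble with average $\rho$ \cite{EoA}. Let
\begin{equation}
Q_d=\ln d-\sum_{j=2}^d\frac1j
\end{equation}
be the subentropy of the maximally mixed state \cite{JRW}. It tends to $1-\gamma\approx0.423$, where $\gamma$ is Euler's constant.

\begin{theorem}\label{thm:window}
Every density matrix $\rho$ satisfies
\begin{equation}
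E_A(\rho)\le\Sigma(\rho)\le\tfrac12\left[S(\rho_a)+S(\rho_b)\right].
\label{chain}
\end{equation}
Every sector of dimension $d$ satisfies
\begin{align}
Q_d&\le\Sigma(\rho)-\bar S\le\ln\frac{2d}{d+1}&&(\beta=2),\label{winC}\\
0&\le\Sigma(\rho)-\bar S\le\ln\frac{3d}{d+2}&&(\beta=1).\label{winR}
\end{align}
For every $d$, both bounds in Eq.~(\ref{winC}) and the lower bound in Eq.~(\ref{winR}) are attained.
\end{theorem}

The window (\ref{winC}) has width less than $\ln2-1+\gamma<0.271$, for every complex sector and every system size. For large $d$ its two ends are reached by commuting and by anticommuting coefficient matrices. The same two extremes appear in the noncommutative Khintchine inequalities of Buchholz \cite{Buchholz} and of Haagerup and Musat \cite{HM}.

\begin{corollary}\label{cor}
(a) Encode a Haar random state of $\mathbb C^d$ into $\mathcal H_a\otimes\mathcal H_b$ by any complex-linear isometry. The Holevo quantities $\chi_v=S(\rho_v)-\bar S$ of the two shares obey
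\begin{equation}
\chi_a+\chi_b\ge2Q_d ,
\end{equation}
with equality for $\ket j\mapsto\ket j\ket j$.

(b) Let $\rho$ have rank $d$, and measure its $d$-dimensional purifying system in a Haar random basis. The entanglement entropy left between $a$ and $b$, averaged over bases and outcomes, is at least
\begin{equation}
E_A(\rho)-\ln\frac{2d}{d+1}>E_A(\rho)-\ln2 .
\end{equation}
No constant smaller than $\ln2$ works for all $\rho$.
\end{corollary}

Part (a) is a sharp quantitative form of the no-hiding and no-masking theorems \cite{BP,Modi}: among all ways of splitting a qudit, copying in a fixed basis minimizes the total Holevo information. Part (b) concerns a single copy and has no smoothing parameter, in contrast to the asymptotic and smooth-entropy results on assisted distillation \cite{SVW,BuD}. Taking $\rho=P/d$, it shows that no Hamiltonian has an eigenbasis of a complex sector whose mean entanglement exceeds $\bar S$ by one ebit.

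\begin{table}[tbp]
\caption{Page corrections as $d\to\infty$ for sectors of $\mathbb C^n\otimes\mathbb C^n$ with maximally mixed marginals. States are identified with their coefficient matrices, and $\sigma_1,\dots,\sigma_d$ are anticommuting Hermitian unitaries.}
\label{tab}
\begin{tabular}{l|c|c}
Sector & $\beta$ & $\lim\Delta$\\ \hline\hline
Real span of $\sigma_1,\dots,\sigma_d$ & 1 & $0$\\
Complex span of $\ket j\ket j$, $j\le d=n$ & 2 & $1-\gamma$\\
Any sector with $d/n\to\infty$ & 1, 2 & $1/2$\\
Complex span of $\sigma_1,\dots,\sigma_d$ & 2 & $\ln2$\\
Real span of $\ket j\ket j$, $j\le d=n$ & 1 & $2-\gamma-\ln2$
\end{tabular}
\end{table}

\emph{Examples.---}
Suppose that $\rho_a$ and $\rho_b$ are proportional to projectors of ranks $p\le q$. Then
\begin{equation}
\mathcal P=\ln p-\frac{p}{2q},\qquad\Sigma=\ln\frac{2pq}{p+q}.
\label{flat}
\end{equation}
This covers every sector defined by commuting Pauli operators, including those of $\mathbb Z_2$ one-form and subsystem symmetries. It also covers the anomalous symmetry $U=\prod_jCZ_{j,j+1}\prod_jX_j$ of a ring with an even number $N$ of qubits \cite{CLW}. Indeed $U$ flips every spin, so both of its partial traces vanish. In the sector $U=1$, any set of $N_a\le N/2$ qubits therefore has
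\begin{equation}
\bar S=N_a\ln2-2^{2N_a-N-1}+O(2^{-N/5}).
\end{equation}

Next take the invariant sector of an on-site compact group. Let the irreducible representation $\kappa$, of dimension $d_\kappa$, occur $p_\kappa$ times in $a$, and let its conjugate occur $q_\kappa$ times in $b$. Then $d=\sum_\kappa p_\kappa q_\kappa$, and applying Eq.~(\ref{flat}) to each block gives
\begin{equation}
\mathcal P=\sum_\kappa\frac{p_\kappa q_\kappa}{d}
\left[\ln\frac{d\,d_\kappa}{\max(p_\kappa,q_\kappa)}-\frac{\min(p_\kappa,q_\kappa)}{2\max(p_\kappa,q_\kappa)}\right].
\label{blocks}
\end{equation}
This recovers the entropy of the Laguerre decompositions of Refs.~\cite{YMG,BD}. If $V$ is spanned by allowed product configurations, then $M_a$ and $M_b$ are diagonal and Eq.~(\ref{Dyson}) reduces to the equations of Ref.~\cite{MCL}. Theorem~\ref{thm:page} shows that they remain valid for $d\gg d_a$ however many boundary labels there are, as is needed for the Rydberg blockade in two or more dimensions.

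For a small sector, take the multiplet of total spin $J$ in two spins $j$. Its marginals are maximally mixed by Schur's lemma, so $Q_{2J+1}\le\Delta\le\ln[(2J+1)/(J+1)]$. Table~\ref{tab} lists further cases with identical marginals and different corrections. Its first row is the Hurwitz--Radon masking of real states found by Zhu \cite{Zhu}. The $2\times2$ quaternion block that fractionalized time reversal produces in Ref.~\cite{YMG} also has $\Delta=0$. By Theorem~\ref{thm:window}, no complex sector with $d\ge2$ can have a vanishing correction.

\emph{Summary and outlook.---}
For sectors with $d\gg d_a$, the mean entropy and the density of the entanglement spectrum are fixed by one variational problem, and the Page correction is asymptotically at least $1/2$. For sectors of any dimension, the flow (\ref{flow}) fixes the mean entropy up to a universal constant. The smallest possible correction is then $Q_d$ for complex sectors and $0$ for real ones.

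We have not determined the optimal upper constant for real sectors. By Table~\ref{tab} and Eq.~(\ref{winR}), it lies between $2-\gamma-\ln2\approx0.73$ and $\ln3$. We also do not claim that the exponent in Eq.~(\ref{main}) is optimal. Our results concern the density of entanglement levels and make no statement about their spacings.

\clearpage
\onecolumngrid
\begin{center}
\textbf{\large Supplemental Materials}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We first collect some identities for entropies, local filters and the Dyson equation. We then prove the three theorems and the corollary.

\section{Definitions}

Operators on $\mathcal H_a$ or $\mathcal H_b$ are identified with their extensions to $\mathcal H_a\otimes\mathcal H_b$. The index $v$ runs over $a,b$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. A vector $\ket\psi$, not necessarily normalized, is identified with its $d_a\times d_b$ coefficient matrix $W$. Its marginals are $\psi_a=WW^\dag$ and $\psi_b=(W^\dag W)^{\rm T}$, and
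\begin{equation}
\bra\psi X\otimes Y\ket\psi=\Tr W^\dag XWY^{\rm T}.
\end{equation}
For a random vector we always write $\rho=\E\ket\psi\bra\psi$. All random vectors below are bounded or Gaussian, so derivatives may be taken under expectations. We use $S(\sigma)=-\Tr\sigma\ln\sigma$ also when $\Tr\sigma\ne1$.

\subsection{Entropy as an integral over scales}

Call $h$ \emph{admissible} if it is smooth and concave on $[0,\infty)$, with $h(0)=0$, $h'(0)=1$, and $h(x)/x\to0$ as $x\to\infty$. Frullani's integral for the function $h(x)/x$ gives
\begin{equation}
\int_0^\infty[h(t\lambda)-\lambda h(t)]\frac{dt}{t^2}=-\lambda\ln\lambda,\qquad\lambda\ge0 .
\label{Frullani}
\end{equation}
For each $\lambda$ the integrand has a fixed sign, by concavity. Fubini's theorem therefore applies, and whenever $\Tr\rho=1$,
\begin{equation}
\E\,S(\psi_a)=\int_0^\infty\left[\E\Tr h(t\psi_a)-h(t)\right]\frac{dt}{t^2}.
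\label{scales}
\end{equation}

Let $D=\beta d$, and let $e_1,\dots,e_D$ be a real basis of $V$ that is orthonormal for $\re\braket{\cdot|\cdot}$. The \emph{Gaussian vector of the sector} is $\ket\psi=D^{-1/2}\sum_ix_i\ket{e_i}$, with independent standard real Gaussians $x_i$. It equals $\sqrt r\ket\Psi$, where $r\sim\chi^2_D/D$ is independent of $\ket\Psi$. It has the same $\rho$ as $\ket\Psi$, and
\begin{equation}
\E\,S(\psi_a)=\bar S-\delta_D,\qquad\delta_D=\E\,r\ln r=\digamma(D/2+1)-\ln(D/2).
\label{delta}
\end{equation}
Here $\digamma$ is the digamma function. The standard bounds $\ln k<\digamma(k+1)<\ln k+1/(2k)$ give $0<\delta_D<1/D$. Also $\delta_{2d}=1-\gamma-Q_d$ and $\delta_1=2-\gamma-\ln2$.

\subsection{Local filters}

Given Hermitian operators $K_v(s)$ on $\mathcal H_v$, let $O_v(s)$ solve $O_v'=-\frac12K_vO_v$ with $O_v(0)=\id$. The \emph{filter with generators} $K_v$ is the evolution $\ket{\psi(s)}=O_a(s)\otimes O_b(s)\ket\psi$. The generators are always nonrandom, so
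\begin{equation}
\frac{d}{ds}\ket\psi=-\frac12(K_a+K_b)\ket\psi,\qquad\frac{d\rho}{ds}=-\frac12\{K_a+K_b,\rho\}.
\end{equation}
If $K_v(s)\ge k\id$ for all $s$, then $\|O_v(s)\|^2\le e^{-ks}$.

\begin{lemma}\label{lem:filter}
Let $h$ be admissible and $g(x)=xh'(x)$. Along a filter,
\begin{equation}
\frac{d}{ds}\Tr h(\psi_a)=-\sum_v\Tr K_v\,g(\psi_v).
\end{equation}
\end{lemma}
\begin{proof}
The derivative is $-\re\bra\psi(K_a+K_b)h'(\psi_a)\ket\psi$. The Schmidt decomposition gives $h'(\psi_a)\ket\psi=h'(\psi_b)\ket\psi$. Use this in the term with $K_b$ and take partial traces.
\end{proof}

\section{The Dyson equation}

\begin{lemma}\label{lem:dyson}
For every $\rho\ge0$, Eq.~(\ref{Dyson}) has exactly one positive solution. It is the minimizer in Eq.~(\ref{F}) and depends smoothly on $\rho$. Moreover,
\begin{equation}
\Tr(\id-M_a)=\Tr[\rho\,(M_a\otimes M_b)],\qquad0\le F(\rho)\le\ln\det(\id+\rho_a),
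\label{Fbasic}
\end{equation}
and along a filter,
\begin{equation}
\frac{dF}{ds}=-\sum_v\Tr K_v(\id-M_v).
\label{dF}
\end{equation}
\end{lemma}
\begin{proof}
The function $x-1-\ln x$ is nonnegative and diverges at $0$ and $\infty$. The last term in Eq.~(\ref{F}) is nonnegative. So the minimum exists and is nonnegative. The critical points are exactly the solutions of Eq.~(\ref{Dyson}).

Any two pairs of positive matrices are joined by a curve $M_v(s)=M_v^{1/2}e^{sY_v}M_v^{1/2}$ with Hermitian $Y_v$. Put $\tilde\rho=(M_a\otimes M_b)^{1/2}\rho\,(M_a\otimes M_b)^{1/2}$. The second derivative of the objective along this curve is
\begin{equation}
\sum_v\Tr M_vY_v^2e^{sY_v}+\Tr\tilde\rho\,(Y_a+Y_b)^2e^{s(Y_a+Y_b)},
\end{equation}
which is positive unless $Y_a=0$ and $Y_b=0$. Hence the critical point is unique and nondegenerate. The implicit function theorem gives smoothness.

Multiplying the first line of Eq.~(\ref{Dyson}) by $M_a$ and taking the trace gives the identity in Eq.~(\ref{Fbasic}). The trial pair $M_a=(\id+\rho_a)^{-1}$, $M_b=\id$ gives the upper bound. Finally, stationarity gives $dF=\Tr[d\rho\,(M_a\otimes M_b)]$. Along a filter, Eq.~(\ref{Dyson}) turns this into $dF/ds=-\frac12\sum_v\Tr\{K_v,M_v\}(M_v^{-1}-\id)$, which is Eq.~(\ref{dF}).
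\end{proof}

For a density matrix, $t\mapsto F(t\rho)$ is a minimum of affine functions. It equals $t+O(t^2)$ near $0$ and is $O(\ln t)$ at infinity. It is therefore admissible, and the integral (\ref{P}) converges.

We now evaluate $\mathcal P$ when the marginals are proportional to projectors of ranks $p\le q$. The Dyson equation for $t\rho$ is solved by $M_v=\id-y\rho_v$, where $y\in[0,p)$ is determined by
\begin{equation}
t=y/w,\qquad w=(1-y/p)(1-y/q).
\end{equation}
Here $w=dF(t\rho)/dt$. Integrate Eq.~(\ref{P}) by parts twice and use $\int_0^\infty(1+t)^{-2}\ln t\,dt=0$. This gives
\begin{equation}
\mathcal P=\int_0^1\ln t\,dw=\int_0^p\left(\frac1p+\frac1q-\frac{2y}{pq}\right)\ln y\,dy+1=\ln p-\frac p{2q}.
\label{Pflat}
\end{equation}
Suppose next that $\rho=\bigoplus_\kappa w_\kappa\rho_\kappa$, where the density matrices $\rho_\kappa$ have mutually orthogonal marginals on both sides. The Dyson equation then splits and $F$ is additive. Equation~(\ref{Frullani}) with $h(t)=F(t\rho_\kappa)$ gives $\mathcal P(\rho)=\sum_\kappa w_\kappa[\mathcal P(\rho_\kappa)-\ln w_\kappa]$, from which Eq.~(\ref{blocks}) follows.

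\section{Detailed proof of Theorem \ref{thm:page}}

Consider any centered Gaussian vector $\ket\psi=\sum_ix_i\ket{A_i}$, with independent standard real $x_i$. Put
\begin{equation}
\Gamma_{ij}=\re\braket{A_i|A_j},\qquad\Phi=\E\ln\det(\id+\psi_a),\qquad G_v=\E(\id+\psi_v)^{-1}.
\end{equation}
Note that $\Tr\Gamma=\Tr\rho$, and that $\|\Gamma\|$ is the maximum of $\braket{\psi|\psi}$ over real unit vectors $x$.

\subsection{Approximate loop equation}

The next lemma combines integration by parts with the Poincar\'e inequality, as in Ref.~\cite{HT}. We need only the trace of the resulting matrix equation.

\begin{lemma}\label{lem:loop}
The number $\epsilon=\Tr(\id-G_a)-\Tr[\rho\,(G_a\otimes G_b)]$ satisfies $|\epsilon|\le2\|\Gamma\|\sqrt{\Phi\Tr\rho}$.
\end{lemma}
\begin{proof}
Let
\begin{equation}
H_i=\begin{pmatrix}0&A_i\\A_i^\dag&0\end{pmatrix},\qquad H=\sum_ix_iH_i,\qquad R=(\id+\mathrm iH)^{-1},\qquad\mathcal S(Y)=\sum_iH_iYH_i .
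\end{equation}
Since $R=(\id-\mathrm iH)(\id+H^2)^{-1}$ and $x$ has the same law as $-x$, we have $\E R=G_a\oplus G_b^{\rm T}$. Use $\id-R=\mathrm iHR$ and $\partial_iR=-\mathrm iRH_iR$. Gaussian integration by parts gives
\begin{equation}
2\Tr(\id-G_a)=\E\Tr(\id-R)=\E\Tr R\,\mathcal S(R).
\end{equation}
Also $\Tr(\E R)\mathcal S(\E R)=2\Tr[\rho\,(G_a\otimes G_b)]$. With $R_0=R-\E R$ we obtain $2\epsilon=\E\Tr R_0\,\mathcal S(R_0)$.

The mean minimizes the mean square distance, and $x/(1+x)\le\ln(1+x)$. Therefore
\begin{equation}
\E\|R_0\|_2^2\le\E\|R-\id\|_2^2=2\Tr(\id-G_a)\le2\Phi .
\end{equation}
The Gram matrix of the $H_i$ is $\Tr H_iH_j=2\Gamma_{ij}$, and $\|R\|\le1$. For a fixed matrix $Y$, the Poincar\'e inequality $\E|f-\E f|^2\le\E\sum_i|\partial_if|^2$ thus gives
\begin{equation}
\E|\Tr YR_0|^2\le\E\sum_i|\Tr RYRH_i|^2\le2\|\Gamma\|\,\|Y\|_2^2 .
\end{equation}
Apply this to $Y=\mathcal S(E_{kl})$ for all matrix units $E_{kl}$ and sum. Since $\sum_{kl}\|\mathcal S(E_{kl})\|_2^2=\sum_{ij}(\Tr H_iH_j)^2=4\Tr\Gamma^2$, we get
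\begin{equation}
\E\|\mathcal S(R_0)\|_2^2\le8\|\Gamma\|\Tr\Gamma^2\le8\|\Gamma\|^2\Tr\rho .
\end{equation}
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Comparison along a filter}

\begin{lemma}\label{lem:compare}
Every centered Gaussian vector satisfies $|\Phi-F(\rho)|\le\frac43\|\Gamma\|\sqrt{\Phi\Tr\rho}$.
\end{lemma}
\begin{proof}
Run the filter with generators
\begin{equation}
K_a=\id+\Tr_b[\rho\,(\id\otimes G_b)]\ge\id,\qquad K_b=\Tr_a[\rho\,(M_a\otimes\id)]\ge0,
\end{equation}
where $\rho$, $G_b$ and $M_a$ belong to the current Gaussian vector $\ket{\psi(s)}$. This is an ordinary differential equation for $(O_a,O_b)$ with a smooth right-hand side. Its solution obeys $\|O_a\|^2\le e^{-s}$ and $\|O_b\|\le1$, so it exists for all $s\ge0$.

By Lemma~\ref{lem:filter}, $d\Phi/ds=-\sum_v\Tr K_v(\id-G_v)\le0$. Subtracting Eq.~(\ref{dF}) and using Eq.~(\ref{Fbasic}), we find
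\begin{equation}
\begin{split}
\frac{d}{ds}(\Phi-F)&=\sum_v\Tr K_v(G_v-M_v)\\
&=\Tr(G_a-M_a)+\Tr\rho\,[(G_a-M_a)\otimes G_b+M_a\otimes(G_b-M_b)]\\
&=\Tr(G_a-M_a)+\Tr\rho\,[G_a\otimes G_b-M_a\otimes M_b]=-\epsilon(s).
\end{split}
\end{equation}
Both $\Phi$ and $F$ tend to zero as $s\to\infty$. Hence their initial difference is $\int_0^\infty\epsilon(s)\,ds$. The quantities $\|\Gamma\|$ and $\Tr\rho$ are at most $e^{-s}$ times their initial values, and $\Phi$ does not increase. Lemma~\ref{lem:loop} and $\int_0^\infty e^{-3s/2}ds=2/3$ give the claim.
\end{proof}

\subsection{The entropy}

Let $\ket\psi$ be the Gaussian vector of the sector. Put $\Phi(t)=\E\ln\det(\id+t\psi_a)$ and $\ell(t)=\ln\det(\id+t\rho_a)$. By concavity of $\ln\det$ and by Eq.~(\ref{Fbasic}), both $\Phi(t)$ and $F(t\rho)$ lie in $[0,\ell(t)]$. The vector $\sqrt t\ket\psi$ has $\|\Gamma\|=t/D\le t/d$. Lemma~\ref{lem:compare} therefore gives
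\begin{equation}
|\Phi(t)-F(t\rho)|\le\min\left\{\frac{4}{3d}\,t^{3/2}\ell(t)^{1/2},\ \ell(t)\right\}.
\end{equation}
Set $d_*=e^{S_\alpha(\rho_a)}\ge1$, $\varepsilon=d_*/d$ and $\theta=2(1-\alpha)/(3-\alpha)$. The inequality $\ln(1+x)\le x^\alpha/\alpha$ gives $\ell(d_*u)\le d_*u^\alpha/\alpha$. Substitute $t=d_*u$. Use the first bound for $u\le U=\varepsilon^{-2/(3-\alpha)}$ and the second for $u>U$. Then
\begin{equation}
\begin{split}
\eta:=\int_0^\infty|\Phi(t)-F(t\rho)|\frac{dt}{t^2}
&\le\frac{4\varepsilon}{3\sqrt\alpha}\int_0^Uu^{(\alpha-1)/2}du+\frac1\alpha\int_U^\infty u^{\alpha-2}du\\
&=\left[\frac{8}{3(1+\alpha)\sqrt\alpha}+\frac1{\alpha(1-\alpha)}\right]\varepsilon^\theta .
\end{split}
\label{eta}
\end{equation}
By Eqs.~(\ref{scales}) and (\ref{delta}), $|\bar S-\mathcal P(\rho)|\le\eta+\delta_D$, and $\delta_D\le1/d\le\varepsilon^\theta$. Since $1+\alpha\ge2\sqrt\alpha$, the total coefficient of $\varepsilon^\theta$ is at most
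\begin{equation}
\frac4{3\alpha}+\frac1{\alpha(1-\alpha)}+1\le\frac3{\alpha(1-\alpha)} .
\end{equation}
This proves Eq.~(\ref{main}). The special case follows from $\alpha=1/2$ and $d_*\le d_a$.

\subsection{The spectrum}

We first construct $\nu_\rho$ for a fixed density matrix $\rho=\sum_i\ket{A_i}\bra{A_i}$. Let $W_n=n^{-1/2}\sum_iA_i\otimes Z_i$, where the $Z_i$ are independent $n\times n$ matrices of standard real Gaussians. Its mean state is $\rho\otimes\id_{n^2}/n$, and it has $\|\Gamma\|=O(1/n)$. The corresponding Dyson equation is solved by $M_v\otimes\id_n$, so $F$ is multiplied by $n$. By Lemma~\ref{lem:compare},
\begin{equation}
n^{-1}\E\ln\det(\id+tW_nW_n^\dag)\to F(t\rho),\qquad t>0 .
\end{equation}
Form the probability measures $n^{-1}\E\sum_j\lambda_j\delta_{\lambda_j}$ from the eigenvalues of $W_nW_n^\dag$. Their first moments are at most $d_a\E\|W_n\|^4=O(1)$, so a subsequence converges weakly to a probability measure $\mu$ on $[0,\infty)$. It satisfies $F(t\rho)=\int\lambda^{-1}\ln(1+t\lambda)\,d\mu(\lambda)$. Since $F(t\rho)=O(\ln t)$, it has no atom at $0$. Its image under $-\ln$ satisfies Eq.~(\ref{nurho}).

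Let $Z$ be a real random variable with $\Pr(Z>u)=e^{-u}\ln(1+e^u)$, and let $\zeta$ be its density. Both tails of $Z$ decay exponentially. The Mellin transform of $\ln(1+t)$ gives $\E e^{zZ}=\pi z/[(1-z)\sin\pi z]$ for $0<\re z<1$. By continuity,
\begin{equation}
\E e^{\mathrm ikZ}=\frac{\pi k}{(1-\mathrm ik)\sinh\pi k}\ne0,\qquad k\in\mathbb R .
\end{equation}
Equation~(\ref{nurho}) says that $\nu_\rho*\zeta$ gives mass $e^{-u}F(e^u\rho)$ to $(u,\infty)$. The measure $\nu_\rho$ is therefore unique.

Define $\nu_G$ in the same way as $\nu$, but from the Gaussian vector of the sector. Then $\nu_G*\zeta$ gives mass $e^{-u}\Phi(e^u)$ to $(u,\infty)$. Put $\Theta(u)=\nu_G(u,\infty)-\nu_\rho(u,\infty)$, so that
\begin{equation}
\|\Theta\|_1=W_1(\nu_G,\nu_\rho),\qquad\|\Theta*\zeta\|_1=\eta .
\end{equation}
Convolution with the law of a variable $Y$ moves a measure by at most $\E|Y|$ in $W_1$. In particular, $\|\Theta\|_1\le\eta+2\E|Z|<\infty$.

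Wiener's Tauberian theorem states that $\zeta*L^1$ is dense in $L^1$ if the Fourier transform of $\zeta\in L^1$ has no real zero \cite{Rudin}. Fix $0<w<1$ and let $b_w$ be the uniform density on $[0,w]$. Choose $f_w\in L^1$ with $\|b_w-\zeta*f_w\|_1\le w$. This choice does not depend on the sector. Then
\begin{equation}
\|\Theta\|_1\le w+\|\Theta*b_w\|_1\le w+\eta\|f_w\|_1+w\|\Theta\|_1 .
\end{equation}
If $\varepsilon\to0$, then $\eta\to0$ by Eq.~(\ref{eta}), so $\limsup\|\Theta\|_1\le w/(1-w)$. Letting $w\to0$ gives $W_1(\nu_G,\nu_\rho)\to0$.

Finally, $\nu_G$ is $\nu$ convolved with the law of $-\ln r$ under the weight $r$. Thus $W_1(\nu,\nu_G)\le\E\,r|\ln r|$, which tends to zero because $D\ge1/\varepsilon\to\infty$. This completes the proof of Theorem~\ref{thm:page}.

\section{Detailed proof of Theorem \ref{thm:half}}

Let $m(x)=2/(1+\sqrt{1+4x})$. It is strictly decreasing and solves $m^{-1}=1+xm$. Put
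\begin{equation}
f(x)=2[m(x)-1-\ln m(x)]+x\,m(x)^2 .
\end{equation}
This is the function $F$ for $d_a=d_b=1$. So $f$ is admissible, and Eq.~(\ref{Pflat}) with $p=q=1$ gives $\int_0^\infty[f(t)-\ln(1+t)]t^{-2}dt=-1/2$.

Use the trial matrices $M_v=m(t\rho_v)$ in Eq.~(\ref{F}). They commute, so $2M_aM_b=M_a^2+M_b^2-(M_a-M_b)^2$. Therefore
\begin{equation}
F(t\rho)\le\frac12\sum_v\Tr f(t\rho_v)-\frac t2\Tr\rho\,[m(t\rho_a)-m(t\rho_b)]^2 .
\label{trial}
\end{equation}
Integrating, and using Eq.~(\ref{Frullani}) with $h=f$, we obtain
\begin{equation}
\mathcal P(\rho)\le\frac{S(\rho_a)+S(\rho_b)}2-\frac12-\frac12\int_0^\infty\Tr\rho\,[m(t\rho_a)-m(t\rho_b)]^2\,\frac{dt}t .
\end{equation}
This proves Eq.~(\ref{half}). Since $m$ is injective, the last integral vanishes only if the range of $\rho$ lies in the kernel of $\rho_a-\rho_b$.

Conversely, suppose that this holds. Then $\rho M_b=\rho M_a$, so $\Tr_b[t\rho M_b]=t\rho_aM_a=M_a^{-1}-\id$. The same is true with $a$ and $b$ exchanged. The trial matrices thus solve the Dyson equation, and Eq.~(\ref{trial}) is an equality whose last term vanishes. This proves the equality condition. The bound on $\Delta$ follows from Theorem~\ref{thm:page}.

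\section{Detailed proof of Theorem \ref{thm:window}}

\subsection{The flow}

Equation~(\ref{flow}) is the filter with generators $K_v=\rho_v(s)/2\ge0$. The $O_v$ are contractions, so it exists for all times. Put $L(t)=\int_0^t\Tr\rho(s)\,ds$.

Fix $t>0$. For $0\le s\le t$ write $\tau=t-s$ and $u_v=(\id+\tau\rho_v(s))^{-2}$. The operators $\rho_a,\rho_b,u_a,u_b$ commute, and
\begin{equation}
\begin{split}
\frac d{ds}\sum_v\Tr\frac{\rho_v}{\id+\tau\rho_v}
&=\Tr\rho\left[\rho_au_a+\rho_bu_b-\tfrac12(\rho_a+\rho_b)(u_a+u_b)\right]\\
&=\tfrac12\Tr\rho\,(\rho_a-\rho_b)(u_a-u_b)\le0,
\end{split}
\end{equation}
because $(1+\tau x)^{-2}$ is nonincreasing in $x$. Comparing $s=t$ with $s=0$ gives $\Tr\rho(t)\le\frac12\sum_v\Tr\rho_v(\id+t\rho_v)^{-1}$, with the initial marginals on the right. Hence
\begin{equation}
L(t)\le\frac12\sum_v\ln\det(\id+t\rho_v).
\label{Lupper}
\end{equation}
The integral (\ref{Sigma}) therefore converges, and an integration by parts gives
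\begin{equation}
\Sigma(\rho)=\int_0^\infty[L(t)-\ln(1+t)]\frac{dt}{t^2}.
\label{SigmaL}
\end{equation}
Equations~(\ref{Lupper}) and (\ref{Frullani}) now prove the second inequality in Eq.~(\ref{chain}).

For a random vector $\ket\psi$ and a function $g$, define the \emph{defect}
\begin{equation}
\mathcal D_g(\psi)=\Tr\rho-\E\Tr g(\psi_a)-\frac12\sum_v\E\Tr\rho_v\,g(\psi_v).
\end{equation}

\begin{lemma}\label{lem:defect}
Let $h$ be admissible and $g(x)=xh'(x)$. If $\ket{\psi(s)}$ evolves by the filter with generators $\rho_v(s)/2$, then
\begin{equation}
L(t)-\E\Tr h(t\psi_a)=\int_0^t\mathcal D_g\big(\sqrt{t-s}\,\psi(s)\big)\frac{ds}{t-s}.
\end{equation}
\end{lemma}
\begin{proof}
Let $J(s)=L(s)+\E\Tr h(\tau\psi_a(s))$, with $\tau=t-s$. The left side is $J(t)-J(0)$. By Lemma~\ref{lem:filter},
\begin{equation}
J'(s)=\Tr\rho(s)-\frac1\tau\E\Tr g(\tau\psi_a(s))-\frac12\sum_v\E\Tr\rho_v(s)\,g(\tau\psi_v(s)).
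\end{equation}
This equals $\tau^{-1}\mathcal D_g(\sqrt\tau\,\psi(s))$.
\end{proof}

\subsection{Signs of the defect}

We determine the sign of the defect for three classes of random vectors. Each class is preserved by filters and by rescaling.

\begin{lemma}\label{lem:any}
For $g(x)=x/(1+x)$, every random vector has $\mathcal D_g(\psi)\ge0$.
\end{lemma}
\begin{proof}
Since $x-g(x)=xg(x)$ and $\E\psi_v=\rho_v$,
\begin{equation}
\mathcal D_g(\psi)=\frac12\sum_v\E\Tr(\psi_v-\rho_v)\,[g(\psi_v)-g(\rho_v)].
\end{equation}
In the eigenbases of $\psi_v$ and $\rho_v$, each trace is a sum of terms $(x-y)[g(x)-g(y)]\ge0$ with nonnegative weights.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $W=\sum_jz_jA_j$ with independent standard complex Gaussians $z_j$. For $g(x)=1-e^{-x}$, we have $\mathcal D_g(\psi)\ge0$.
\end{lemma}
\begin{proof}
Let $k(x)=g(x)/x$ and $Y=k(WW^\dag)W$. The holomorphic derivative of $(WW^\dag)^nW$ with respect to $z_j$ is $\sum_{l=0}^n(WW^\dag)^lA_j(W^\dag W)^{n-l}$. Summing the power series of $k$, we find that $\partial_{z_j}Y$ is the divided difference of $g$ acting on $A_j$ by left and right multiplication:
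\begin{equation}
\partial_{z_j}Y=\int_0^1e^{-uWW^\dag}A_j\,e^{-(1-u)W^\dag W}du .
\end{equation}
We have $\Tr g(\psi_a)=\sum_j\bar z_j\Tr A_j^\dag Y$. Complex Gaussian integration by parts and convexity of the exponential give
\begin{equation}
\E\Tr g(\psi_a)=\E\int_0^1\Tr\rho\,e^{-u\psi_a-(1-u)\psi_b}du\le\frac12\sum_v\E\Tr\rho_v\,e^{-\psi_v}.
\end{equation}
Here we used that $\psi_a$ and $\psi_b$ commute. The right side equals $\Tr\rho-\frac12\sum_v\E\Tr\rho_vg(\psi_v)$.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $\ket\psi$ be a real-linear image of a uniform unit vector in $\mathbb R^d$ ($\beta=1$), or a complex-linear image of a uniform unit vector in $\mathbb C^d$ ($\beta=2$). Put $c=(\beta+2)d/(\beta d+2)$. For $g(x)=x/(1+x/c)$, we have $\mathcal D_g(\psi)\le0$.
\end{lemma}
\begin{proof}
Let $g_0(x)=x/(1+x)$. After replacing $\ket\psi$ by $\ket\psi/\sqrt c$, the claim becomes
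\begin{equation}
\E\Tr g_0(\psi_a)+\frac c2\,\mathcal E\ge\Tr\rho,\qquad\mathcal E=\sum_v\E\Tr\rho_v\,g_0(\psi_v).
\label{claim}
\end{equation}
Write $W=\sum_{i=1}^Dx_iB_i$, where $D=\beta d$ and $x$ is uniform on the unit sphere of $\mathbb R^D$. Then $\rho=D^{-1}\sum_i\ket{B_i}\bra{B_i}$. For $\beta=2$ the $B_i$ come in pairs $B,\mathrm iB$. Put
\begin{equation}
\Lambda=WW^\dag,\qquad X=g_0(\Lambda),\qquad\tilde X=g_0(W^\dag W),\qquad Y=(\id+\Lambda)^{-1}W .
\end{equation}
The derivative of $Y$ in the direction $B$ is $Y'[B]=(\id-X)B(\id-\tilde X)-YB^\dag Y$. With $e(B)=\Tr B^\dag XB+\Tr B\tilde XB^\dag$, we get
\begin{equation}
T(B):=\re\Tr B^\dag Y'[B]=\|B\|_2^2-e(B)+\Tr B^\dag XB\tilde X-\re\Tr(B^\dag Y)^2 .
\label{T}
\end{equation}
The singular value decomposition of $W$ gives $T(W)=\Tr(X-2X^2)$.

For a smooth vector field $f$ on $\mathbb R^D$, the divergence theorem on the unit sphere reads $\E[\sum_i\partial_if_i-\sum_{ij}x_ix_j\partial_jf_i]=(D-1)\E\,x\cdot f$. Take $f_i=\re\Tr B_i^\dag Y$, for which $x\cdot f=\Tr X$. This gives
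\begin{equation}
\E\sum_iT(B_i)=D\,\E\Tr X-2\,\E\Tr X^2 .
\label{div}
\end{equation}
We now bound the left side from below, using $\Lambda X=\Lambda-X$ and $\Lambda X^2=\Lambda-X-X^2$.

For $\beta=2$, the last term in Eq.~(\ref{T}) cancels between $B$ and $\mathrm iB$. Put $q(B)=\Tr B^\dag XB\tilde X\ge0$. The sum $\sum_iq(B_i)$ is the trace of a nonnegative quadratic form on $\mathbb R^D$. It is at least the sum of the values of that form on the orthonormal vectors $x$ and $\mathrm ix$. So
\begin{equation}
\sum_iq(B_i)\ge q(W)+q(\mathrm iW)=2\Tr(\Lambda-X-X^2).
\end{equation}

For $\beta=1$, put $q(B)=\Tr B^\dag XB\tilde X+\frac12e(B)-\re\Tr(B^\dag Y)^2$. The number $|\Tr(B^\dag Y)^2|$ is at most both $\|B^\dag Y\|_2^2$ and $\|YB^\dag\|_2^2$. Since $YY^\dag\le X$ and $Y^\dag Y\le\tilde X$, it is at most $e(B)/2$. Thus $q\ge0$ again, and
\begin{equation}
\sum_iq(B_i)\ge q(W)=\Tr(\Lambda X^2+\Lambda X-X^2)=2\Tr(\Lambda-X-X^2).
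\end{equation}

In both cases $\sum_iT(B_i)=\sum_i[\|B_i\|_2^2-\frac{\beta+2}{2\beta}e(B_i)+q(B_i)]$. We have $\sum_i\|B_i\|_2^2=D\Tr\rho$ and $\E\sum_ie(B_i)=D\mathcal E$. Substituting into Eq.~(\ref{div}), the terms with $X^2$ cancel and leave
\begin{equation}
(D+2)\,\E\Tr X+\frac{(\beta+2)d}2\,\mathcal E\ge(D+2)\Tr\rho .
\end{equation}
This is Eq.~(\ref{claim}).
\end{proof}

\subsection{The entropy bounds}

Let $\Tr\rho=1$. Lemmas~\ref{lem:defect} and \ref{lem:any} give $\E\ln\det(\id+t\psi_a)\le L(t)$ for every ensemble with average $\rho$. By Eqs.~(\ref{scales}) and (\ref{SigmaL}), $\E S(\psi_a)\le\Sigma(\rho)$. This proves the first inequality in Eq.~(\ref{chain}) and the lower bound in Eq.~(\ref{winR}).

Next take the admissible function $\Ein(x)=\int_0^x(1-e^{-y})\,dy/y$. For the Gaussian vector of a complex sector, Lemmas~\ref{lem:defect} and \ref{lem:gauss} give $\E\Tr\Ein(t\psi_a)\le L(t)$. Hence
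\begin{equation}
\bar S-\delta_{2d}\le\Sigma(\rho)+\int_0^\infty[\ln(1+t)-\Ein(t)]\frac{dt}{t^2}.
\end{equation}
If $\xi$ is exponential with mean one, then $\E\Ein(t\xi)=\ln(1+t)$, as differentiation in $t$ shows. By Eq.~(\ref{Frullani}), the last integral equals $-\E\,\xi\ln\xi=-(1-\gamma)$. Thus $\Sigma(\rho)-\bar S\ge1-\gamma-\delta_{2d}=Q_d$.

Finally take $h(x)=c\ln(1+x/c)$. For any vector as in Lemma~\ref{lem:sphere}, Lemma~\ref{lem:defect} gives $L(t)\le\E\Tr h(t\psi_a)$. Therefore
\begin{equation}
\Sigma(\rho)\le\E\,S(\psi_a)+\int_0^\infty[c\ln(1+t/c)-\ln(1+t)]\frac{dt}{t^2}=\E\,S(\psi_a)+\ln c ,
\label{lower}
\end{equation}
where we used Eq.~(\ref{Frullani}) with $\lambda=1/c$. The choice $\ket\psi=\ket\Psi$ gives the upper bounds in Eqs.~(\ref{winC}) and (\ref{winR}).

\subsection{Cases of equality}

If the marginals are proportional to projectors of ranks $p$ and $q$, the flow is $\rho(t)=\rho/[1+t(p+q)/(2pq)]$. This gives $\Sigma=\ln[2pq/(p+q)]$, as stated in Eq.~(\ref{flat}).

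For the real or complex span of $\ket j\ket j$ with $j\le d$, we thus have $\Sigma=\ln d$. The Schmidt values of its Gaussian vector are $d$ independent copies of $\chi^2_\beta/(\beta d)$. Equation~(\ref{delta}) gives $\Sigma-\bar S=\delta_\beta-\delta_{\beta d}$. For $\beta=2$ this is $Q_d$, and for $\beta=1$ it tends to $2-\gamma-\ln2$.

For $V=\ket0\otimes\mathbb C^d$ we have $\bar S=0$ and $\Sigma=\ln[2d/(d+1)]$.

Let $\sigma_1,\dots,\sigma_d$ be anticommuting Hermitian unitaries on $\mathbb C^n$, which exist for $n=2^{\lceil d/2\rceil}$. Every real linear combination of them is proportional to a unitary. Their real span therefore has $\bar S=\Sigma=\ln n$. This completes the proof of Theorem~\ref{thm:window}.

\section{Proof of Corollary \ref{cor}}

(a) The range of the isometry is a complex sector. Equations~(\ref{chain}) and (\ref{winC}) give $\chi_a+\chi_b=2\Delta\ge2(\Sigma-\bar S)\ge2Q_d$. The span of $\ket j\ket j$ gives equality, as computed above.

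(b) Let $\ket x$ be a uniform unit vector in the support of $\rho$. Put $\ket\psi=\sqrt{d\rho}\ket x$ and $w=\braket{\psi|\psi}$, so that $\E w=1$. Each vector of a Haar random basis is uniform. The mean entanglement left by the measurement is therefore
\begin{equation}
\E\,wS(\psi_a/w)=\E\,S(\psi_a)+\E\,w\ln w\ge\E\,S(\psi_a).
\end{equation}
By Eqs.~(\ref{lower}) and (\ref{chain}), this is at least $E_A(\rho)-\ln[2d/(d+1)]$.

For optimality, let $\rho$ be maximally mixed on the complex span of $\sigma_1,\dots,\sigma_d$. The states $\sigma_j/\sqrt n$ form an orthonormal basis of maximally entangled states, so $E_A(\rho)=\ln n$. The random measurement leaves the uniform state $W=n^{-1/2}\sum_j(x_j+\mathrm iy_j)\sigma_j$, where $|x|^2+|y|^2=1$. Then
\begin{equation}
nWW^\dag=\id-\mathrm i\,[x\cdot\sigma,\,y\cdot\sigma].
\end{equation}
The second term is traceless and squares to $s^2\id$, where $s^2=4[|x|^2|y|^2-(x\cdot y)^2]$. The Schmidt values are thus $(1\pm s)/n$, each with multiplicity $n/2$. As $d\to\infty$, we have $s\to1$ in probability. Hence $E_A(\rho)-\bar S=\Delta\to\ln2$. This shows that the constant is optimal, and gives the fourth row of Table~\ref{tab}.

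\end{document}
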